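\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\mini}{minimize}
\newcommand{\Th}{\widehat\Theta}

\title{\emph{Exact} Covariance Thresholding beyond Connected Components: Spanning Forests, Bridges and Cut Vertices of the \emph{Graphical Lasso}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be the graph selected by the graphical lasso with parameter $\lambda$, and $G$ the graph of sample covariances exceeding $\lambda$ in absolute value. Mazumder and Hastie proved that $G$ and $H$ have the same connected components. We determine the relation between the two graphs completely: a pair $(G,H)$ occurs \emph{if and only if} the graphs have a common spanning forest. For correlation matrices we show that the two paths of graphs, indexed by $\lambda$, also have \emph{exactly} the same bridges. We then split the optimization problem inside a component. If the 2-edge-connected components of $H$, augmented by a maximum spanning forest of $G$, have at most $k$ nodes, the exact solution is obtained from sub-problems of size at most $k$. For fixed $k$ this takes $O(p)$ sub-problems and $O(p^2)$ further operations. A second exact wrapper splits at cut vertices and solves fewer than $p$ sub-problems. Neither wrapper needs a sign, sparsity, gap or eigenvalue condition on the input.
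\end{abstract}

\section{Introduction}
Let $X$ be an $n\times p$ matrix whose rows are independent draws from a centered Gaussian law with covariance $\Sigma$, and put $S=X'X/n$. The \emph{graphical lasso} \citep{YL,BGA,FHT} estimates $\Sigma^{-1}$ by the unique solution $\Th$ of
\begin{equation}\label{gl}
\mini_{\Theta\succ0}\;\;-\log\det\Theta+\tr(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|,\qquad\lambda>0 .
\end{equation}
Unless stated otherwise, $S$ may be any positive semidefinite matrix.

\citet[Theorem 1]{MH} and, independently, \citet{WFS} showed that thresholding $S$ at $\lambda$ yields the connected components of the graph of $\Th$. Problem (\ref{gl}) can therefore be solved one component at a time. Their theorem says nothing about the inside of a component, and saves nothing once the thresholded graph is connected. The later exact results that we know of for the inside of a component either impose sufficient conditions on $S$ or constrain the signs of $\Theta$. This paper strengthens the theorem for problem (\ref{gl}) itself, both as a description of the solution and as a way of computing it.

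\subsection{Notations and preliminaries}
Graphs have node set $V=\{1,\dots,p\}$, or a subset of it, and we identify them with their edge sets. A \emph{spanning forest} of a graph is an acyclic subgraph with the same components. A \emph{bridge} is an edge that lies on no cycle. The components left after deleting all bridges are the \emph{bridge-blocks}, also called 2-edge-connected components. A \emph{cut vertex} is a node whose removal disconnects its component. The \emph{biconnected blocks} are the maximal connected subgraphs with no cut vertex of their own; they partition the edges. Sizes count nodes.

The \emph{sub-problem} on $U\subseteq V$ is (\ref{gl}) with input $S_{UU}$. We write $H^U$ for the graph of its solution, and $R^U$ for the inverse of its solution, rescaled to unit diagonal. A \emph{call} to a solver returns the exact solution of a sub-problem and its inverse. Other costs are counted in operations on real numbers.

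Section~\ref{sec:method} states the results and compares them with earlier work. Section~\ref{sec:cost} discusses costs, Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. All proofs are in Appendix~\ref{app}.

\section{Methodology: \emph{Exact} Thresholding inside a Component}\label{sec:method}
The \emph{thresholded covariance graph} and the \emph{estimated concentration graph} are
\[
G=G^{(\lambda)}=\{ij: i\ne j,\ |S_{ij}|>\lambda\},\qquad
H=H^{(\lambda)}=\{ij: i\neq j,\ \Th_{ij}\ne0\}.
\]
Put $d_i=S_{ii}+\lambda$ and, for $i\ne j$,
\[
I_{ij}=\Big[\frac{S_{ij}-\lambda}{\sqrt{d_id_j}},\ \frac{S_{ij}+\lambda}{\sqrt{d_id_j}}\Big],\qquad
r_{ij}=\frac{\sign(S_{ij})\,(|S_{ij}|-\lambda)_+}{\sqrt{d_id_j}} .
\]
Thus $r_{ij}$ is the point of $I_{ij}$ nearest to zero. Let $F$ be a spanning forest of $G$ of maximum weight for the weights $|r_{ij}|$, with ties broken arbitrarily. Like $G$, it is computed from $S$ alone in $O(p^2)$ operations.

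Our results have the following consequences.
\begin{enumerate}
\item The edges on which $G$ and $H$ agree connect every component. No other constraint links the two graphs for all inputs.
\item Every bridge of $H$ is one of the at most $p-1$ edges of $F$, and its entry in $\Th$ is explicit.
\item An $O(p^2)$ test on $S$ decides whether $H$ is a forest, however dense $G$ is.
\item A component can be solved exactly through much smaller sub-problems, whose location need not be known in advance.
\end{enumerate}

The first theorem contains that of \citet{MH} and gives its best possible form.

\begin{thm}\label{thm:pairs}
\begin{enumerate}
\item[(a)] For every $S$ and $\lambda$, the graphs $G$, $H$ and $G\cap H$ have the same connected components. Indeed, the pairs with $|S_{ij}|>\lambda$ and $S_{ij}\Th_{ij}<0$ contain a spanning forest of both $G$ and $H$.
\item[(b)] Conversely, let $G_0$ and $H_0$ be any graphs on $V$ with a common spanning forest, and let $\Delta\ge1$ bound the degrees of $G_0\cup H_0$. Suppose
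\[
0<\lambda\le\frac1{12\Delta},\qquad n\ge\min\{p,\ \Delta+32\lambda^{-2}\log(2p)\}.
\]
Then $G=G_0$ and $H=H_0$ for all $X$ in a nonempty open set of $n\times p$ matrices. This holds both for $S=X'X/n$ and for its rescaling to unit diagonal.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pf:pairs}.\end{proof}

\begin{rem}
Equality of components would allow $G$ and $H$ to be edge-disjoint. Part (a) excludes this, and shows that a bridge of either graph is an edge of the other. By part (b), every pair not excluded has positive probability under every nondegenerate Gaussian model. For bounded degrees this already happens with $n=O(\log p)$ samples.
\end{rem}

By part (b), the bridges of $G$ and $H$ can differ at a fixed $\lambda$. Over the whole path they coincide when the variables are standardized.

\begin{thm}\label{thm:bridges}
\begin{enumerate}
\item[(a)] Every bridge $uv$ of $H$ belongs to $F$, and
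$\Th_{uv}=-r_{uv}/\{(1-r_{uv}^2)\sqrt{d_ud_v}\}$.
\item[(b)] $H$ is a forest if and only if, for all distinct $a,b$ in the same tree of $F$,
\begin{equation}\label{test}
\prod_{e\text{ on the $F$-path from $a$ to $b$}}r_e\ \in\ I_{ab}.
\end{equation}
In that case $H=F$, and the product equals $R^V_{ab}$.
\item[(c)] Let $S$ have constant diagonal. A pair is a bridge of $H^{(\lambda)}$ for some $\lambda>0$ if and only if it is a bridge of $G^{(\mu)}$ for some $\mu>0$. More precisely, a bridge $uv$ of $G^{(\mu)}$ is a bridge of $H^{(\lambda)}$ whenever $(\mu+|S_{uv}|)/2\le\lambda<|S_{uv}|$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pf:bridges}.\end{proof}

\begin{rem}
For a correlation matrix with distinct nonzero values $|S_{ij}|$, $i<j$, the bridges along the graphical lasso path are thus exactly the edges of the maximum spanning tree of $|S|$. The forest $F$ consists of those that are bridges at some parameter value at least $\lambda$.
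\end{rem}

The sub-problems of \citet{MH} are the connected components of $H\cup F$. The next theorem replaces these by its bridge-blocks.

\begin{thm}\label{thm:blocks}
For any $S$ and $\lambda$, let $k$ be the size of the largest bridge-block of $H\cup F$. There is a deterministic algorithm, given only $S$ and $\lambda$, that computes $\Th$ exactly. It makes at most $(2k^2)^k\,p$ calls, each of size at most $k$, and uses $O((2k^2)^k\,p^2)$ further operations.
\end{thm}
\begin{proof}See Appendix~\ref{pf:blocks}.\end{proof}

\begin{rem}
The exponents of $p$ do not depend on $k$, and the degrees of $F$ are unrestricted. Trying all candidate blocks would not achieve this, since a star has order $p^{k-1}$ subtrees of size $k$. The main step of the proof extends a partial block by choosing from an explicit list of at most $2k^2$ nodes. We do not know whether $H\cup F$ can be replaced by $H$ in general. For forests it can, by Theorem~\ref{thm:bridges}(b).
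\end{rem}

The factor $(2k^2)^k$ confines Theorem~\ref{thm:blocks} to small blocks. The following \emph{merging wrapper} has no such factor, and it also splits at cut vertices. It treats each tree of $F$ separately, and maintains a partition of the edges of that tree into subtrees, called \emph{cells}. We use the same symbol for a cell and its node set. The $F$-path from $a$ to $b$ runs through a \emph{chain} of cells $C_1,\dots,C_m$, entering $C_t$ at $v_{t-1}$ and leaving it at $v_t$, where $v_0=a$ and $v_m=b$.
\begin{enumerate}
\item Start with one cell for each edge $uv$. Its solution is $R^{\{u,v\}}_{uv}=r_{uv}$.
\item Compute $M_{ab}=\prod_{t=1}^mR^{C_t}_{v_{t-1}v_t}$ for all $a\ne b$. Call a chain \emph{violated} if it is the chain of a pair with $M_{ab}\notin I_{ab}$. If there is none, stop: $M$, with unit diagonal, is the estimated correlation matrix on this tree.
\item Merge the cells of each inclusion-minimal violated chain, combining such chains when they share a cell. Solve the sub-problem on each new cell and return to step 2.
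\end{enumerate}
Its cost is governed by the edges that the graphical lasso selects on connected pieces of $F$:
\[
\Gamma=\bigcup\{H^U: U\text{ is the node set of a subtree of }F\}.
\]
The graph $\Gamma$ contains $H\cup F$ and has the same components as $G$. The wrapper never computes it.

\begin{thm}\label{thm:merge}
For any $S$ and $\lambda$, the merging wrapper yields $\Th$ exactly. It makes fewer than $p$ calls, each inside a single biconnected block of $\Gamma$. If these blocks have size at most $K$, it uses $O(Kp^2)$ further operations.
\end{thm}
\begin{proof}See Appendix~\ref{pf:merge}.\end{proof}

Cut vertices of $\Gamma$ can be certified from $S$ alone, by thresholding \emph{partial} covariances.

\begin{thm}\label{thm:cut}
Let $S$ have unit diagonal, and let $A,\{v\},B$ partition $V$. If
\begin{equation}\label{partial}
|S_{ab}-S_{av}S_{vb}|\le\frac{\lambda}{1+\lambda}\Big\{2-(1+|S_{av}|)(1+|S_{vb}|)\Big\}
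\quad\text{for all }a\in A,\ b\in B,
\end{equation}
then neither $\Gamma$ nor $H$ has an edge between $A$ and $B$. The constant $2$ cannot be increased.
\end{thm}

\begin{cor}\label{cor}
Let $\Sigma\succ0$ and $S$ have unit diagonal. Suppose the graph of $\Sigma^{-1}$ is connected, and $|\Sigma_{av}|\le1/3$ for each of its cut vertices $v$ and all $a\ne v$. If $\lambda\le1/3$ and $\max_{i,j}|S_{ij}-\Sigma_{ij}|\le\lambda/20$, then every call of the merging wrapper lies inside a biconnected block of the graph of $\Sigma^{-1}$.
\end{cor}
\begin{proof}Both statements are proved in Appendix~\ref{pf:cut}.\end{proof}

The corollary covers the usual choice $\lambda=C\sqrt{(\log p)/n}$ for a large constant $C$. It does not require the graphical lasso to select the correct edges within the blocks.

\subsection{Related Work}
The component theorem has been carried over to several classes of observations \citep{DWW} and to other losses \citep{Vu}. Its link with single-linkage clustering is developed by \citet{GTT} and \citet{TWS}. The former identify the edges through which components merge, which is close to the `if' direction of Theorem~\ref{thm:bridges}(c). The `only if' direction adds that no other bridge ever appears, although edges can enter and leave within a component.

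\citet{So} and \citet{FS} give sufficient conditions for $H=G$, with an unpenalized diagonal. \citet{ZFS} use such conditions to reduce the problem to matrix completion. \citet{FS} also show, under a positive-definiteness condition, that an acyclic $H$ lies in $G$, and they give $\Th$ in closed form in terms of $H$. The formula in Theorem~\ref{thm:bridges}(a) is theirs in that case. Part (b) identifies the forest and gives a necessary and sufficient test, which applies also when $H\ne G$.

The closest work is that of \citet{WYP}. Under the constraint $\Theta_{ij}\le0$ for $i\ne j$, they split the problem over the bridge-blocks of the thresholded graph, with the same formula on the bridges. The constraint forces the estimated graph to lie inside the thresholded one, and their extension to the ordinary graphical lasso needs extra conditions. Theorems~\ref{thm:blocks} and~\ref{thm:merge} hold for every input, including those where $H$ has edges across a bridge of $G$.

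Several tools are borrowed. The trace inequality behind Theorem~\ref{thm:pairs}(a) belongs to Fiedler's work on the entrywise product of a matrix and its inverse; see \citet{Fi}. A related decomposition over the intersection of two graphs appears in \citet{BKKR}, for prescribed zeros of a matrix and its inverse. The first step of Theorem~\ref{thm:pairs}(b) adapts the $M$-matrix construction of \citet{RX}. The spanning forest follows the idea of \citet{CL}, and gluing covariance matrices at a separator is classical \citep{La}. The value $\sqrt2-1$ at which the right side of (\ref{partial}) vanishes also arises in the star example of \citet{RWRY}.

\section{Computational Complexity}\label{sec:cost}
Suppose that a call of size $m$ costs $O(m^J)$ and that $S$ has been formed. Let $L$ be the size of the largest component of $G$, so that $k\le L$ and we may take $K\le L$. The three exact wrappers compare as follows.
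\begin{center}
\begin{tabular}{lll}\hline
Wrapper & Call sizes bounded by & Total cost\\ \hline
\citet{MH} & components of $G$ & $O(p^2+pL^{J-1})$\\
Theorem~\ref{thm:blocks} & bridge-blocks of $H\cup F$ & $O((2k^2)^k(p^2+pk^J))$\\
Theorem~\ref{thm:merge} & biconnected blocks of $\Gamma$ & $O(Kp^2+pK^J)$\\ \hline
\end{tabular}
\end{center}
When $G$ is connected, the first row requires solving the full problem. For bounded $k$ or $K$, the corresponding later row is $O(p^2)$, the cost of reading $S$. When the blocks are nearly as large as the components, the new wrappers can be slower. Interleaving either one with the component-wise method costs at most twice the faster of the two.

\section{Numerical examples}\label{sec:ex}
The examples below can be checked by hand. We report no timing experiments.
\begin{enumerate}
\item[(A)] Take a $3\times3$ correlation matrix with $S_{12}=S_{23}=0.6$ and $S_{13}=s\in[0,0.5]$, and let $\lambda=0.1$. Test (\ref{test}) reads $|s-5/22|\le0.1$. At $s=0$, $G$ is a path and $H$ is a triangle. At $s=0.2$, $G$ is a triangle and $H$ is a path.
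\item[(B)] Take $m$ copies of (A) with $s=0$. Give the middle nodes of consecutive copies correlation $0.12$, and set the other entries between copies to zero. Eliminating the end nodes leaves a tridiagonal matrix with entries $0.28$ and $0.12$, so $S\succ0$. Here $G$ is a tree, and component screening leaves one problem of size $3m$. Every path product between copies is at most $0.02/1.1$ in absolute value, and none is violated. The merging wrapper therefore stops after $m$ calls of size three. The graph $H$ consists of $m$ triangles joined by bridges, and $k=3$.
\item[(C)] Let $S_{ij}=\rho^{|i-j|}$ with $0<\lambda<\rho\le\sqrt2-1$. Condition (\ref{partial}) holds at every interior node. Hence $H$ is the path $1,2,\dots,p$ and no call is needed. Yet $G$ is complete once $\lambda<\rho^{p-1}$.
\end{enumerate}

\section{Conclusions}\label{sec:con}
A common spanning forest is the exact condition under which two graphs arise together from thresholding and from the graphical lasso. For standardized variables, the two procedures also produce the same bridges along their paths. Problem (\ref{gl}) can be split exactly at bridges and cut vertices, even when the thresholded graph is connected. It remains open whether the dependence on $k$ in Theorem~\ref{thm:blocks} can be made polynomial.

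\appendix
\section{Proofs}\label{app}
\subsection{Optimality conditions and gluing}
A matrix $\Theta\succ0$ solves (\ref{gl}) if and only if $W=\Theta^{-1}$ satisfies
\begin{equation}\label{kkt}
|W_{ij}-S_{ij}|\le\lambda\ \text{ for all }i,j,\qquad
W_{ij}=S_{ij}+\lambda\sign\Theta_{ij}\ \text{ if }\Theta_{ij}\ne0 .
\end{equation}
In particular $W_{ii}=d_i$. Call a matrix indexed by $U$ \emph{feasible} if it is positive definite, has unit diagonal, and has each off-diagonal entry in $I_{ij}$. After rescaling, (\ref{kkt}) says that $R^U$ is the only feasible $R$ such that, for $i\ne j$,
\begin{equation}\label{slack}
R_{ij}=\max I_{ij}\ \text{ if }(R^{-1})_{ij}>0,\qquad R_{ij}=\min I_{ij}\ \text{ if }(R^{-1})_{ij}<0 .
\end{equation}
It is also the unique feasible matrix of largest determinant \citep{BGA}. Indeed, for feasible $Y\ne R=R^U$, strict concavity and (\ref{slack}) give
\[
\log\det Y<\log\det R+\tr\{R^{-1}(Y-R)\}\le\log\det R .
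\]
For $U=\{i,j\}$ this shows that $R^U_{ij}=r_{ij}$, so $|r_{ij}|<1$.

Let $U_1\cap U_2=\{v\}$, and let $Y_1,Y_2$ be positive definite matrices with unit diagonal on $U_1,U_2$. Define $Y_1*Y_2$ on $U_1\cup U_2$ to extend both, with entries $(Y_1)_{av}(Y_2)_{vb}$ for $a\in U_1$, $b\in U_2$. Its Schur complement at $v$ is block diagonal, and the blocks are the Schur complements of $Y_1$ and $Y_2$ at $v$. Hence it is positive definite, and block inversion gives
\begin{equation}\label{glue}
\det(Y_1*Y_2)=\det Y_1\det Y_2,\qquad (Y_1*Y_2)^{-1}=[Y_1^{-1}]+[Y_2^{-1}]-e_ve_v',
\end{equation}
where brackets denote padding with zeros.

Call $U_1,\dots,U_m$ a \emph{tree-like cover} of their union if each $U_t$, $t\geq2$, meets $U_1\cup\dots\cup U_{t-1}$ in exactly one node. Matrices on such a cover are glued from left to right.

\begin{lem}\label{lem}
Let $U_1,\dots,U_m$ be a tree-like cover of $U$, and let $M=R^{U_1}*\dots*R^{U_m}$. The following are equivalent:
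\begin{enumerate}
\item[(i)] every edge of $H^U$ lies inside some $U_t$;
\item[(ii)] $M$ is feasible;
\item[(iii)] $R^U=M$.
\end{enumerate}
When they hold, $H^U=\bigcup_tH^{U_t}$. Moreover, every positive definite $Y$ on $U$ with unit diagonal satisfies $\det Y\le\prod_t\det Y_{U_tU_t}$.
\end{lem}
\begin{proof}
By induction it suffices to take $m=2$. Statement (iii) implies (ii), and by (\ref{glue}) it implies (i) and the formula for $H^U$. By (\ref{glue}), $M$ always satisfies (\ref{slack}), so (ii) implies (iii).

Assume (i) and write $R=R^U$. The Schur complement of $R$ at $v$ is the inverse of the submatrix of $R^{-1}$ on $U\setminus\{v\}$, so it is block diagonal. Thus $R=R_{U_1U_1}*R_{U_2U_2}$. Both factors are feasible, and by (\ref{glue}) they inherit (\ref{slack}). This proves (iii).

The last claim is Fischer's inequality for the Schur complement of $Y$ at $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}\label{pf:pairs}
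\emph{Part (a).} Write $\Theta=\Th$ and $W=\Theta^{-1}$. Let $E$ be the graph of pairs with $W_{ij}\Theta_{ij}<0$. For such a pair (\ref{kkt}) gives $S_{ij}=W_{ij}+\lambda\sign W_{ij}$. Hence $|S_{ij}|>\lambda$ and $S_{ij}\Theta_{ij}<0$, so $E\subseteq G\cap H$.

Let $A$ be a component of $E$ with $B=V\setminus A$ nonempty. From $W\Theta=I$ we have $\Theta_{BA}=-W_{BB}^{-1}W_{BA}\Theta_{AA}$. Therefore
\[
0\le\sum_{a\in A,\,b\in B}W_{ab}\Theta_{ab}=\tr(W_{AB}\Theta_{BA})
=-\big\|W_{BB}^{-1/2}W_{BA}\Theta_{AA}^{1/2}\big\|_{\rm Frob}^2 .
\]
So $W_{BA}=0$. It follows that $\Theta_{BA}=0$ and, by (\ref{kkt}), that $|S_{ab}|\le\lambda$ on $A\times B$. No edge of $G$ or $H$ leaves $A$, which proves (a).

\medskip\noindent\emph{Part (b).} We construct the solution first, and then the data.

\emph{The solution.} Let $P$ and $Q$ be the adjacency matrices of $G_0\cap H_0$ and $H_0\setminus G_0$. For small $\epsilon>0$, the matrix $(I-\epsilon P)^{-1}=\sum_{m\geq 0}\epsilon^mP^m$ is strictly positive within each of the common components and zero between them. Its off-diagonal entries are $O(\epsilon)$. Since $Q$ is supported within the components, the same holds for $(I-\epsilon P+\delta Q)^{-1}$ when $\delta>0$ is small enough. Rescale this matrix to have diagonal $1+\lambda$, call it $W$, and put $\Theta=W^{-1}$. We may assume that $W\succ0$ and $0\le W_{ij}<\lambda/2$ for $i\ne j$, with $W_{ij}>0$ on $G_0\cup H_0$. Off the diagonal, $\Theta$ is negative on $G_0\cap H_0$, positive on $H_0\setminus G_0$ and zero elsewhere. Set
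\[
t_{ij}=\begin{cases}W_{ij}+\lambda,&ij\in G_0\cap H_0,\\ W_{ij}-\lambda,&ij\in H_0\setminus G_0,\\ W_{ij}/2+\lambda,&ij\in G_0\setminus H_0 .\end{cases}
\]
Suppose that $S\succeq0$ has unit diagonal and
\begin{equation}\label{target}
S_{ij}=t_{ij}\ \text{ on }G_0\cup H_0,\qquad|S_{ij}|\le\lambda/2\ \text{ on all other pairs }i\ne j.
\end{equation}
Then (\ref{kkt}) holds, so $H=H_0$, and $|W_{ij}-S_{ij}|<\lambda$ on every pair outside $H_0$. Also $|S_{ij}|>\lambda$ on $G_0$ and $|S_{ij}|<\lambda$ on the other pairs, so $G=G_0$.

\emph{The data.} We build unit vectors $x_1,\dots,x_p\in\mathbb R^n$ whose Gram matrix satisfies (\ref{target}). Suppose $x_1,\dots,x_{i-1}$ have been built. Their mutual inner products are at most $3\lambda/2$ in absolute value. Let $N$ be the set of neighbors $j<i$ of $i$ in $G_0\cup H_0$. The Gram matrix of $(x_j)_{j\in N}$ has off-diagonal absolute row sums at most $3\lambda\Delta/2\le1/8$. Hence there is $y=\sum_{j\in N}\beta_jx_j$ with $\langle y,x_j\rangle=t_{ij}$ for $j\in N$, and
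\[
\|\beta\|_1\le\Delta\cdot\tfrac87\cdot\tfrac{3\lambda}2\le\tfrac17 .
\]
Thus $\|y\|\le1/7$, and $|\langle y,x_l\rangle|\le3\lambda/14<\lambda/4$ for $l<i$, $l\notin N$.

Choose a unit vector $z$ orthogonal to $(x_j)_{j\in N}$ with $|\langle z,x_l\rangle|\le\lambda/4$ for all $l<i$. If $n\ge p$, take $z$ orthogonal to all earlier vectors. Otherwise use the spherical cap bound: for $z$ uniform on the unit sphere of $\mathbb R^m$, $\|x\|\le1$ and $0\le t<1$, we have $\Pr(|\langle z,x\rangle|>t)\le2e^{-mt^2/2}$ \citep[Lemma 2.2]{Ba}. Apply it in the orthogonal complement of $(x_j)_{j\in N}$, where $m\ge n-\Delta$, with $t=\lambda/4$. Each of the fewer than $p$ requirements fails with probability at most $1/p$, so a suitable $z$ exists. Now $x_i=y+(1-\|y\|^2)^{1/2}z$ continues the construction. Put $X=\sqrt n\,(x_1,\dots,x_p)$.

\emph{Openness.} For $S\succeq0$ the objective in (\ref{gl}) is at least $-\log\det\Theta+\lambda\tr\Theta$. So, as $S$ ranges over a bounded set, the minimizers stay in a compact set of positive definite matrices. By uniqueness they depend continuously on $S$. The nonzero entries of $\Th$ and the strict inequalities following (\ref{target}) therefore persist near $X$, for either definition of $S$. By (\ref{kkt}), both graphs are unchanged there.\qed

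\subsection{Proof of Theorem~\ref{thm:bridges}}\label{pf:bridges}
By Theorem~\ref{thm:pairs}(a) and (\ref{kkt}), $R^V$ is block diagonal, with one block $R^U$ for each tree $U$ of $F$. We use this from now on to treat the trees separately.

\emph{Part (a).} Let $A$ be the component of $u$ in $H\setminus\{uv\}$, and let $B=V\setminus A$. Lemma~\ref{lem} gives $R^V=R^A*R^{\{u,v\}}*R^B$. The formula for $\Th_{uv}$ follows from (\ref{glue}), and it shows that $r_{uv}\ne0$. For $(a,b)\in A\times B$ other than $(u,v)$, feasibility gives
\begin{equation}\label{heavy}
|r_{ab}|\le|R^V_{ab}|=|R^A_{au}|\,|r_{uv}|\,|R^B_{vb}|<|r_{uv}| .
\end{equation}
So $uv$ is the unique heaviest edge across a cut. It therefore lies in every maximum spanning forest.

\emph{Part (b).} If $H$ is a forest, then $H\subseteq F$ by (a). The two have the same components, so $H=F$. Apply Lemma~\ref{lem} to the cover of each tree of $F$ by its edges. Statement (i) becomes $H\subseteq F$ and statement (ii) becomes (\ref{test}). This proves both directions, and (iii) gives the entries.

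\emph{Part (c).} Let $d$ be the common value of the $d_i$. If $uv$ is a bridge of $H^{(\lambda)}$, then (\ref{heavy}) gives $|S_{ab}|<|S_{uv}|$ for all other pairs across the cut. Hence $uv$ is a bridge of $G^{(\mu)}$ for $\mu$ just below $|S_{uv}|$.

Conversely, let $uv$ be a bridge of $G^{(\mu)}$. Let $A$ be the component of $u$ after deleting it, and let $B=V\setminus A$. For $\lambda$ in the stated range, the entries of $R^A*R^{\{u,v\}}*R^B$ on $A\times B$ have absolute value at most
\[
|r_{uv}|=(|S_{uv}|-\lambda)/d\le(\lambda-\mu)/d .
\]
For $(a,b)\ne(u,v)$ we have $|S_{ab}|\le\mu$, so every such number lies in $I_{ab}$. The glued matrix is thus feasible, and Lemma~\ref{lem} gives $H^{(\lambda)}=H^A\cup\{uv\}\cup H^B$.\qed

\subsection{Proof of Theorem~\ref{thm:blocks}}\label{pf:blocks}
We may assume that $F$ is a tree. Root it, and let $T_u$ consist of $u$ and its descendants. For a given \emph{budget} $j$, we visit the nodes from the leaves upward and try to \emph{solve} each node $u$, that is, to find $R^{T_u}$. For a solved node we store the column $(R^{T_u}_{au})_{a\in T_u}$ and the pieces from which the matrix was glued. We try $j=1,2,\dots$ until the root is solved.

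\emph{Candidates.} A \emph{candidate} for $u$ is a subtree $C\subseteq T_u$ containing $u$. A node $c\notin C$ \emph{hangs} from $C$ if its parent $\bar c$ lies in $C$. The set $C$, followed by $\{\bar c,c\}$ and $T_c$ for each hanging $c$, is a tree-like cover of $T_u$. For a positive definite $Y$ on $C$ with unit diagonal, let $M_C(Y)$ be obtained by gluing $Y$ to all the matrices $R^{\{\bar c,c\}}$ and $R^{T_c}$.

For $a\in C$ put $\pi(a)=a$ and $z_a=1$. For $a\in T_c$ with $c$ hanging, put $\pi(a)=\bar c$ and $z_a=R^{T_c}_{ac}\,r_{c\bar c}$. Distinct nodes $a,b\in T_u$ form a \emph{cross pair} if they do not lie in the same hanging $T_c$. For a cross pair,
\begin{equation}\label{cross}
M_C(Y)_{ab}=z_a\,Y_{\pi(a)\pi(b)}\,z_b .
\end{equation}
All other off-diagonal entries lie in their intervals automatically. So $M_C(Y)$ is feasible if and only if every cross pair satisfies
\[
Y_{\pi(a)\pi(b)}\in J_{ab}:=\{t\in\mathbb R: z_az_bt\in I_{ab}\}.
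\]
Each $J_{ab}$ is a closed interval, possibly empty or all of $\mathbb R$, and \emph{it does not depend on $Y$}.

Group the cross pairs by the unordered pair $\{\pi(a),\pi(b)\}$, allowing $\pi(a)=\pi(b)$. From each group \emph{select} a pair whose interval is empty, if there is one. Otherwise select a pair with the largest left endpoint and a pair with the smallest right endpoint. Then, for every $Y$, if $M_C(Y)$ is infeasible, it is infeasible at a selected pair. Let $\mathcal L(C)$ be the set of hanging nodes $c$ such that $T_c$ contains a member of a selected pair. There are at most $|C|(|C|+1)/2$ groups, so $|\mathcal L(C)|\le2|C|(|C|+1)$.

\emph{The search.} Start from $C=\{u\}$, and abandon any branch with $|C|>j$. A candidate $C$ is examined as follows.
\begin{enumerate}
\item If some hanging node is unsolved, pick one such node $c$ and continue with $C\cup\{c\}$.
\item Otherwise call the solver on $C$. If $M_C(R^C)$ is feasible, declare $u$ solved and stop.
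\item If it is infeasible, branch to $C\cup\{c\}$ for every $c\in\mathcal L(C)$.
\end{enumerate}
When $u$ is declared solved, $M_C(R^C)=R^{T_u}$ by Lemma~\ref{lem}. Any output is therefore exact.

\emph{Success.} Let $D_u$ be the union of $H^{T_u}$ and the edges of $F$ inside $T_u$. We show, by induction from the leaves, that $u$ is solved whenever all bridge-blocks of $D_u$ have size at most $j$. In particular, the root is solved by budget $k$ at the latest.

Let $B$ be the bridge-block of $D_u$ containing $u$, and write $R=R^{T_u}$. Consider a candidate $C\subseteq B$. It suffices to show that the search either stops at $C$ or has a branch $C\cup\{c\}\subseteq B$. Indeed, it starts inside $B$, and $|B|\le j$.

Suppose $c$ hangs from $C$ and $c\notin B$. Then $\bar cc$ joins different bridge-blocks, so it is a bridge of $D_u$. Since $D_u$ contains the tree edges, its two sides are $T_c$ and $T_u\setminus T_c$. By Lemma~\ref{lem}, $D_c$ is the restriction of $D_u$ to $T_c$. Its bridge-blocks thus have size at most $j$, and $c$ is solved by induction. Hence step 1 can only add a node of $B$.

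Now suppose step 3 is reached, and put $Y=R_{CC}$. This matrix is unknown to the algorithm and is used only in the analysis. We claim that $M_C(Y)$ is infeasible. Principal submatrices of $R$ are feasible for their sub-problems. The determinant inequality of Lemma~\ref{lem} and (\ref{glue}) therefore give
\[
\det R\le\det Y\prod_{c\text{ hanging}}\det R^{\{\bar c,c\}}\det R^{T_c}=\det M_C(Y).
\]
If $M_C(Y)$ were feasible, it would equal $R$, the unique maximizer of the determinant. By (\ref{glue}), statement (i) of Lemma~\ref{lem} would then hold for the cover. So $M_C(R^C)$ would be feasible, and the search would have stopped at step 2. This proves the claim.

Consequently $M_C(Y)_{ab}\notin I_{ab}$ for some selected pair $a,b$. Suppose neither node lies in a hanging $T_c$ with $c\in B$. Each of them is then either in $C$ or separated from $C$ by a bridge $\bar cc$ of $D_u$. Applying Lemma~\ref{lem} at these bridges gives $R_{ab}=z_aR_{\pi(a)\pi(b)}z_b$. By (\ref{cross}) this equals $M_C(Y)_{ab}$, contradicting the feasibility of $R$. Hence $\mathcal L(C)$ meets $B$, as required.

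\emph{Cost.} Put $q=2j^2$. A candidate of size less than $j$ has at most $q$ branches. So at most $1+q+\dots+q^{j-1}\le2q^{j-1}$ candidates are examined for each $u$.

By (\ref{cross}), examining $C$ takes at most one call, and $O(1)$ operations per cross pair. A cross pair has its lowest common ancestor in $C$. As $|C|\le j$, a given pair can be a cross pair for at most $j$ choices of $u$. Budget $j$ thus takes at most $2q^{j-1}p$ calls of size at most $j$, and $O(jq^{j-1}p^2)$ operations. These bounds at least double with each increase of $j$, so summing over $j\le k$ gives the stated totals. Finally, (\ref{glue}) and rescaling assemble $\Th$ from the stored pieces in $O(p^2)$ operations.\qed

\subsection{Proof of Theorem~\ref{thm:merge}}\label{pf:merge}
Again let $F$ be a tree. The cells form a tree-like cover, and $M$ is obtained by gluing their solutions. The same holds for any connected union $U$ of cells and the submatrix $M_{UU}$. By Lemma~\ref{lem}, $M_{UU}=R^U$ whenever $M_{UU}$ is feasible. The output is therefore exact, and (\ref{glue}) gives $\Th$. Each call follows a merge that reduces the number of cells, so there are fewer than $p$ calls.

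Since $F$ is a spanning tree of $\Gamma$, its edges in any biconnected block of $\Gamma$ form a spanning tree of that block. We show that every cell lies in a single block. This is true initially. Suppose it is true at the start of a round, and let $C_1,\dots,C_m$ be a minimal violated chain. Assume that $C_t$ and $C_{t+1}$ lie in different blocks. They share the node $v=v_t$. Put
\[
U_1=C_1\cup\dots\cup C_t,\qquad U_2=C_{t+1}\cup\dots\cup C_m,\qquad U=U_1\cup U_2 .
\]
Deleting $v$ from $\Gamma$ leaves each of the two blocks connected and puts them in different components. If $t>1$, the subtree $C_1\cup\dots\cup C_{t-1}$ avoids $v$ and meets $C_t$. So $U_1\setminus\{v\}$ lies in the first of these components. In the same way, $U_2\setminus\{v\}$ lies in the second.

Now $U$ is a subtree of $F$, so $H^U\subseteq\Gamma$, and Lemma~\ref{lem} gives $R^U=R^{U_1}*R^{U_2}$. By minimality of the chain, $M$ is feasible on $U_1$ and on $U_2$. Hence $M_{UU}=R^{U_1}*R^{U_2}=R^U$ is feasible, although the chain is violated. This contradiction shows that every merge stays inside one block.

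The merges in a block depend only on the cells in that block. If a round makes no merge there, no later round does. Each block starts with fewer than $K$ cells, so there are at most $K$ rounds.

In one round, $M$ is computed by a traversal from each node, in $O(p^2)$ operations. A chain is determined by its first and last cells, so there are $O(p^2)$ chains. Every proper subchain of $C_1,\dots,C_m$ lies in $C_2,\dots,C_m$ or in $C_1,\dots,C_{m-1}$. Processing the chains by increasing length thus finds the minimal violated ones in $O(p^2)$ operations.\qed

\subsection{Proof of Theorem~\ref{thm:cut} and Corollary~\ref{cor}}\label{pf:cut}
Fix $a\in A$ and $b\in B$, and put $x=|S_{av}|$ and $y=|S_{vb}|$. If $|w-S_{av}|\le\lambda$ and $|w'-S_{vb}|\le\lambda$, then
\[
\Big|\frac{ww'}{1+\lambda}-S_{av}S_{vb}\Big|\le\frac{\lambda}{1+\lambda}(x+y+xy+\lambda).
\]
Adding (\ref{partial}) gives $|ww'/(1+\lambda)-S_{ab}|\le\lambda$. In other words, the product of any point of $I_{av}$ and any point of $I_{vb}$ lies in $I_{ab}$.

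For every $U$ containing $v$, the matrix $R^{U\setminus B}*R^{U\setminus A}$ is therefore feasible. By Lemma~\ref{lem}, $H^U$ has no edge between $A$ and $B$. Also $r_{av}r_{vb}\in I_{ab}$, so $|r_{ab}|\le|r_{av}r_{vb}|$. If $r_{ab}\ne0$, then $ab$ is the strictly lightest edge of a triangle in $G$, and so $ab\notin F$. Thus every subtree of $F$ meeting both $A$ and $B$ contains $v$. This proves the claim for $\Gamma$, and hence for $H$.

For sharpness, take $p=3$ and $S_{ij}=\rho^{|i-j|}$ with $\lambda<\rho<1$. At $v=2$ the left side of (\ref{partial}) is zero. Test (\ref{test}) reads $|\rho^2-(\rho-\lambda)^2/(1+\lambda)|\le\lambda$, which is equivalent to $(1+\rho)^2\le2+2\lambda$. Given $c>2$, choose $\rho$ with $2<(1+\rho)^2\le c$, and then choose $\lambda$ small. Condition (\ref{partial}) holds with $c$ in place of $2$, but $H$ is a triangle.

For the corollary, let $v$ be a cut vertex of the graph of $\Sigma^{-1}$. Let $A$ be one component left by its removal, and $B$ the union of the others. Conditional independence gives $\Sigma_{ab}=\Sigma_{av}\Sigma_{vb}$ on $A\times B$. With $\eta=\lambda/20\le1/60$, the left side of (\ref{partial}) is at most $\eta(1+\frac23+\eta)<\lambda/10$. The right side is at least $\frac34\lambda(2-1.35^2)>\lambda/10$. So $\Gamma$ has no edge between $A$ and $B$.

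Two nodes that share no biconnected block of the true graph are separated by one of its cut vertices. Hence $\Gamma$ is contained in the graph obtained by completing each true block, and this completion has the same blocks as node sets. Theorem~\ref{thm:merge} finishes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem[Ball(1997)]{Ba} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem[Banerjee et al.(2008)]{BGA} O. Banerjee, L. El Ghaoui and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.} 9, 2008.
\bibitem[Boege et al.(2021)]{BKKR} T. Boege, T. Kahle, A. Kretschmer and F. R\"ottger. The geometry of Gaussian double Markovian distributions. arXiv:2107.00134.
\bibitem[Chow and Liu(1968)]{CL} C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory} 14, 1968.
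\bibitem[Danaher et al.(2014)]{DWW} P. Danaher, P. Wang and D. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. \emph{J. R. Stat. Soc. B} 76, 2014.
\bibitem[Fattahi and Sojoudi(2019)]{FS} S. Fattahi and S. Sojoudi. Graphical lasso and thresholding: equivalence and closed-form solutions. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem[Fiedler(2015)]{Fi} M. Fiedler. Old and new about positive definite matrices. \emph{Linear Algebra Appl.} 484, 2015.
\bibitem[Friedman et al.(2008)]{FHT} J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} 9, 2008.
\bibitem[G'Sell et al.(2013)]{GTT} M. G'Sell, J. Taylor and R. Tibshirani. Adaptive testing for the graphical lasso. arXiv:1307.4765.
\bibitem[Lauritzen(1996)]{La} S. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
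\bibitem[Mazumder and Hastie(2012)]{MH} R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{J. Mach. Learn. Res.} 13, 2012. arXiv:1108.3829.
\bibitem[Ravikumar et al.(2011)]{RWRY} P. Ravikumar, M. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5, 2011.
\bibitem[Roy and Xue(2019)]{RX} S. Roy and M. Xue. Sign patterns of inverse doubly-nonnegative matrices. arXiv:1903.04141.
\bibitem[Sojoudi(2016)]{So} S. Sojoudi. Equivalence of graphical lasso and thresholding for sparse graphs. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem[Tan et al.(2015)]{TWS} K. M. Tan, D. Witten and A. Shojaie. The cluster graphical lasso for improved estimation of Gaussian graphical models. \emph{Comput. Statist. Data Anal.} 85, 2015.
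\bibitem[Vu(2018)]{Vu} V. Q. Vu. Group invariance and computational sufficiency. arXiv:1807.05985.
\bibitem[Wang et al.(2023)]{WYP} X. Wang, J. Ying and D. Palomar. Learning large-scale MTP$_2$ Gaussian graphical models via bridge-block decomposition. \emph{NeurIPS}, 2023. arXiv:2309.13405.
\bibitem[Witten et al.(2011)]{WFS} D. Witten, J. Friedman and N. Simon. New insights and faster computations for the graphical lasso. \emph{J. Comput. Graph. Statist.} 20, 2011.
\bibitem[Yuan and Lin(2007)]{YL} M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94, 2007.
\bibitem[Zhang et al.(2018)]{ZFS} R. Zhang, S. Fattahi and S. Sojoudi. Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. \emph{ICML}, 2018.
\end{thebibliography}
\end{document}
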